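# Primal-Dual Spline Methods and the Time Complexity of Finite-Horizon Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the time needed to solve a Markov decision process (MDP) grows with its horizon $H$. We prove that the optimal values of every MDP with $n$ states are approximately convex in the horizon, with constants that do not depend on the transition probabilities. It follows that the primal and dual Bellman linear programs can both be compressed in time. The resulting method finds an $\epsilon$-optimal value and policy in $\sqrt{H/\epsilon}$ operations, up to logarithms and a polynomial in the numbers of states and actions. It applies to every MDP when $\epsilon\ge C(n\ln H)^6$, and to lazy MDPs at every accuracy. Under the Strong Exponential Time Hypothesis, the exponent $1/2$ is optimal, and accuracy $n^{0.99}$ in general MDPs requires time $H^{1-o(1)}$.

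## 1. Introduction

A finite-horizon MDP with time-independent transitions and rewards is specified by one table and one integer $H$. Its optimal policy nevertheless changes over time, and backward induction computes it one period after another. The cost is linear in $H$, which can be exponentially larger than the input.

Chen and Wang (2016) treated discounted and finite-horizon MDPs through the linear duality between values and policies. They noted that $H$ replaces $1/(1-\gamma)$ in their sample bounds, and they suggested that duality could support dimension reduction. Computationally, however, their two cases are far apart. The discounted program has $n$ variables for every $\gamma$. The finite-horizon program has $nH$ variables, and their method updates all $H$ periods after each sample.

In this paper, we determine how much of this factor $H$ is necessary when the model is given. We make no assumption of discounting, mixing or connectivity. There are four contributions.

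1. We prove that the optimal values $V_t$ with $t$ periods remaining satisfy
$$V_{t+k}+V_{t-k}-2V_t\ \ge\ -C\Big[(n\ln t)^4+(n\ln t)^7\,\frac{k^2}{t}\Big].$$
The first term accounts for periodicity. It disappears for lazy MDPs.

2. We develop a primal-dual method in which values and occupancy measures are piecewise polynomial in time. It solves any MDP with $m$ actions to accuracy $\epsilon\ge C(n\ln H)^6$ in
$$\tilde{\mathcal O}\Big(\mathrm{poly}(n,m)\sqrt{H/\epsilon}\Big)$$
operations. For lazy MDPs there is no restriction on $\epsilon$.

3. We show that the exponent $1/2$ cannot be lowered under the Strong Exponential Time Hypothesis (SETH), even for lazy MDPs.

4. We show that general MDPs need an accuracy threshold polynomial in $n$. Under SETH, the linear dependence of backward induction on $H$ is essentially optimal at accuracy $n^\alpha$, for every $\alpha<1$.

**Paper Organization** Section 2 gives the model and earlier work. Section 3 relates duality to shifts in time. Section 4 describes the method. Section 5 states the results, which are proved in Section 6.

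**Notations** Intervals of periods contain only integers. Vector inequalities, and the addition of a scalar to a vector, are entrywise. A measure on state-action pairs also denotes its state marginal. We write $\nabla f_t=f_{t+1}-f_t$. The letter $C$ denotes absolute constants, and $\tilde{\mathcal O}$ hides powers of $\ln(nmH(1+1/\epsilon))$. Running time counts arithmetic operations.

## 2. Background

### 2.1 Finite-Horizon Markov Decision Process

There are $n$ states and $m$ actions. Action $a$ has a transition matrix $P_a$ and a reward vector $r_a\in[0,1]^n$. We index time by the number of periods *remaining*, so that
$$V_0=0,\qquad V_t=\max_a\,(r_a+P_aV_{t-1}).$$
Let $\pi_t^*(i)$ attain the maximum at state $i$. We also put $V_t(i)=t$ for $t<0$. The Bellman operator is monotone and commutes with adding scalars. Hence, for all integers $t$,
$$0\le V_{t+1}-V_t\le1,\qquad g_t(i,a):=V_t(i)-r_a(i)-(P_aV_{t-1})(i)\ge0. \tag{1}$$
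We write $V_t^\pi$ for the value of a randomized Markov policy $\pi$. The policy is $\epsilon$-optimal if $\|V_H-V^\pi_H\|_\infty\le\epsilon$.

**Definition 1** *An MDP is $\theta$-lazy if $P_a(i,i)\ge\theta$ for all $i$ and $a$.*

**Definition 2** *SETH asserts that for every $\delta>0$ there is a $k$ such that no bounded-error randomized algorithm solves $k$-SAT on $N$ variables in time $\mathcal O(2^{(1-\delta)N})$.*

### 2.2 Related Works

Primal-dual methods for MDPs were sharpened by Wang (2017) and Jin and Sidford (2020). Chen, Li and Wang (2018) reduced their dimension over states and actions, assuming that suitable features are given. We reduce the dimension over time, where we prove that suitable features exist. Horizon-free learning (Zhang, Ji and Du, 2022; Zhou et al., 2026) concerns episodes and regret rather than planning time.

Papadimitriou and Tsitsiklis (1987) left open the complexity of finite-horizon MDPs with $H$ written in binary. Balaji et al. (2019) proved that computing an exactly optimal action is EXPTIME-complete. That theorem does not address approximation. The closest algorithmic work is Tseng (1990), who obtained time proportional to $\log H$ under discounting, or when all stationary policies are proper. His bounds depend on a contraction rate. For continuous-time models, Fearnley et al. (2011) gave high-order schemes whose cost is at least linear in the uniformized horizon. We know of no earlier algorithm with the guarantee of Theorem 2.

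Several of our tools have precedents:

- Smoothing solutions of a convex Bellman equation is a method of Krylov (2000).
- Polynomial approximation in time was studied for continuous linear programs by Bampou and Kuhn (2012).
- Sector bounds for stochastic matrices go back to Dmitriev and Dynkin (1946), and deriving them from cycle decompositions is standard.
- Our first lower bound adapts the folding constructions of Ben-Tal and Nemirovski (2001) and Yarotsky (2017). Our second uses the residue encoding of Stockmeyer and Meyer (1973).

## 3. Value-Policy Duality and Shifts in Time

The primal Bellman program minimizes a positive combination of the $v_t(i)$ subject to $v_t\ge r_a+P_av_{t-1}$. Its dual variables are occupancy measures. Away from the first and last periods, both sets of constraints are convex and invariant under shifts in time. We can therefore smooth a solution by averaging its shifts.

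In both programs, the price of a shift is governed by the second difference
$$W_t^k=V_{t+k}+V_{t-k}-2V_t .$$
We denote the size of its negative part by $\omega_k(t)=\max\{0,-\min_iW^k_t(i)\}$.

**Lemma 1 (Shifting the Optimal Policy)** *Let $k\ge0$.*

*(a) We have $|W_t^k(i)|\le k$, and $\sum_{t\in I}W^k_t(i)\le k^2$ for every interval $I$.*

*(b) Follow $\pi^*$ from state $i$ with $u$ periods remaining. Let $\mu_\tau$ be the state-action distribution when $\tau$ periods remain. For $0\le t\le u$,*
$$\sum_{\tau=t+1}^{u}\langle\mu_\tau,\ g_{\tau+k}+g_{\tau-k}\rangle=W^k_u(i)-\langle\mu_t,W_t^k\rangle. \tag{2}$$
*In particular, $\omega_k(t)$ is nonincreasing for $t\ge0$.*

*Proof.* Put $Y_t=V_{t+k}(i)-V_t(i)\in[0,k]$. Then $W^k_t(i)=Y_t-Y_{t-k}$. Its sum over an interval is a sum of $k$ values of $Y$ minus another such sum. This proves (a).

For $a=\pi^*_\tau(j)$ we have $g_\tau(j,a)=0$, and therefore
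$$W_\tau^k(j)=g_{\tau+k}(j,a)+g_{\tau-k}(j,a)+(P_aW^k_{\tau-1})(j).$$
Taking expectations and summing gives (2). Monotonicity follows because the left side of (2) is nonnegative. ∎

The left side of (2) measures the loss from running the optimal policy $k$ periods early or late. By (a), the term $W^k_u(i)$ is small on average over $u$. The main task is to bound $\omega_k(t)$.

## 4. Primal-Dual Spline Methods

Fix a block length $\ell$ and a degree $d$. Cut an interval into consecutive blocks of $\ell$ periods, the last possibly shorter. A *spline* assigns a vector-valued polynomial $f$ of degree at most $d$ to each block. If the block begins at $c$, its variables are $(2\ell)^j\nabla^jf(c)$ for $0\le j\le d$. We restrict their entries to $[-10nH^2,10nH^2]$.

Each constraint below requires an affine function of $(f_\tau,f_{\tau+1})$ to be nonnegative. Inside a block, this function is a polynomial $Q(\tau)$ of degree at most $d$. We replace the constraints inside the block by
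$$(2\ell)^j\,|\nabla^jQ(c)|\le Q(c),\qquad j=1,\dots,d. \tag{3}$$
These imply the original constraints, since Newton's formula gives, for $0\le s\le\ell$,
$$Q(c+s)=\sum_{j\le d}\binom sj\nabla^jQ(c)\ge(2-\sqrt e)\,Q(c)\ge0.$$
Constraints that cross a block boundary or an end of the interval are kept unchanged.

A stage of the method starts from a period $t$, a length $L$ and a vector $U\ge V_t$. It uses two polytopes, both defined through (3).

- The primal set $\mathcal V$ consists of splines $v$ on $(t,t+2L]$ satisfying
$$g^v_\tau(i,a):=v_\tau(i)-r_a(i)-(P_av_{\tau-1})(i)\ge0,\qquad v_t:=U.$$
By induction, every such spline has $v_\tau\ge V_\tau$.
- The dual set $\Lambda$ consists of splines $\lambda$ on $(t,t+L]$ satisfying
$$\lambda_\tau\ge0,\qquad \sum_a\lambda_\tau(j,a)-\sum_{i,a}\lambda_{\tau+1}(i,a)P_a(i,j)\ge1,\qquad\lambda_{t+L+1}:=0.$$

For a sufficiently large constant $C_1$, set
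$$\epsilon_0=\frac{\epsilon}{C_1(n\ln H)^2},\quad K=C_1(n\ln H)^7,\quad d=\big\lceil C_1\ln\big(nmH(1+1/\epsilon)\big)\big\rceil,\quad\zeta=2^{-d/2}.$$
In the lazy case, multiply $K$ by $\theta^{-2}$. Each minimization below returns a feasible point whose objective is within $\zeta$ of the optimum.

---

**Algorithm 1** Primal-Dual Spline Algorithm for Finite-Horizon MDP

**Input:** the MDP, $H$ and $\epsilon$. Set $t=0$ and $U=0$.

**While** $t<H$:

1. Set $L=\lfloor\min(t,H-t)/2\rfloor$ and $\ell=\big\lfloor\min\{L/(10d^2),\sqrt{\epsilon_0L/(40dK)}\}\big\rfloor$.
2. If $\ell=0$, set $t'=t+\max(L,1)$. Run backward induction from $U$ on $(t,t']$. Record its actions in $\hat\pi$ and call its final vector $U'$.
3. If $\ell\ge1$:
   - Find $v\in\mathcal V$ minimizing $\sum_{\tau,i}v_\tau(i)$.
   - Find $\lambda\in\Lambda$ minimizing the duality gap $\sum_\tau\langle\lambda_\tau,g^v_\tau\rangle$.
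   - Draw $t'$ uniformly from $(t+\lfloor L/2\rfloor,t+L]$.
   - Set $\hat\pi_\tau(a\mid i)\propto\lambda_\tau(i,a)$ for $\tau\in(t,t']$.
   - For each state $i$, minimize $w_{t'}(i)$ over $w\in\mathcal V$, and set $U'(i)=\min\{w_{t'}(i),t'\}$.
4. Set $(t,U)\leftarrow(t',U')$.

**Output:** $U$ and $\hat\pi$.

---

**Implementation and Computational Complexities** Each constraint involves at most two consecutive blocks. The programs can therefore be solved in time nearly linear in the number of blocks. The policy is stored through its spline coefficients, and its action distribution at a given state and period takes $\tilde{\mathcal O}(m)$ operations to evaluate.

## 5. Main Results

### 5.1 Upper Bounds

**Theorem 1 (Approximate Convexity in the Horizon)** *For every MDP, $t\ge3$ and $k\ge1$,*
$$\omega_k(t)\le C\Big[(n\ln t)^4+(n\ln t)^7\frac{k^2}t\Big].$$
*If the MDP is $\theta$-lazy, then $\omega_k(t)\le C\theta^{-2}(n\ln t)^7k^2/t$.*

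*Proof Outline.* Average the optimal occupancy over a short window. By (2), the values nearly satisfy the linear recursion of the resulting stationary policy in most windows. A chain with $n$ states cannot sustain an oscillation whose period is much longer than $n$. Hence $W^k$ is close to $W^{2k}/4$ at the states the optimal policy usually occupies. We double $k$ repeatedly, until the trivial bound $\omega_k\le k$ suffices. ∎

Both kinds of term are needed. A deterministic cycle that pays reward on half of its length has oscillations of order $n$. A rewarding state that is left with probability $1/t$ has negative curvature of order $1/t$.

**Theorem 2 (Time Complexity)** *Let $H\ge3$ and $0<\epsilon\le H$. Suppose that either (I) $\epsilon\ge C(n\ln H)^6$ for a sufficiently large $C$, or (II) the MDP is $\theta$-lazy. Then the output of Algorithm 1 satisfies*
$$V_H^{\hat\pi}\le V_H\le U,\qquad\mathbf E\|U-V_H^{\hat\pi}\|_\infty\le\epsilon.$$
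*Its expected running time is $\tilde{\mathcal O}(n^{8.5}m^3\sqrt{H/\epsilon})$ in case (I), and $\theta^{-1}$ times this bound in case (II).*

By Markov's inequality, the value and the policy are both $3\epsilon$-accurate with probability at least $2/3$.

### 5.2 Lower Bounds

Fix rational numbers $\alpha\in[0,1)$ and $\delta\in(0,1/2)$. The next two theorems concern algorithms that succeed with probability at least $2/3$. All numbers in the hard instances have $\mathcal O(\log H)$ bits.

**Theorem 3 (The Square Root Is Optimal)** *Under SETH, no algorithm estimates $V_H$ within $\epsilon=H^\alpha$ for all $\frac12$-lazy MDPs in time*
$$\mathrm{poly}(n,m,\log H)\,(H/\epsilon)^{1/2-\delta}.$$
*This estimation problem is also NP-hard.*

**Theorem 4 (The Accuracy Threshold Is Necessary)** *Under SETH, no algorithm estimates $V_H$ within $n^\alpha$ for all two-action MDPs in time $\mathrm{poly}(n,\log H)\,H^{1-\delta}$.*

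### 5.3 Summary, Discussions and Extensions

Under SETH, the optimal exponent of $H$ for general MDPs falls from $1$ to $1/2$ as the permitted error rises from $n^{0.99}$ to $C(n\ln H)^6$. We add three remarks.

- Consider a continuous-time MDP with exit rates at most $R$, reward rates in $[0,1]$ and time bound $T$. Its Euler scheme with step $h\le1/(2R)$ is $\frac12$-lazy. The scheme is nonexpansive and has local error at most $Rh^2$, so its total error is at most $RhT$. Theorem 2 then estimates the value within $\eta T$ in time $\eta^{-1/2}\,\mathrm{poly}(n,m,\log((2+RT)/\eta))$.
- Our guarantee covers every initial state at the given horizon. The absolute-$\epsilon$-optimality of Chen and Wang (2016) also covers every intermediate starting period, which we do not claim.
- We have not optimized the powers of $n$. The method improves on backward induction only when $H$ is large relative to the model.

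## 6. Technical Proofs

We use two published results.

**Fact 1** (Crouzeix and Palencia, 2017) *Let $A$ be an operator on a finite-dimensional complex Hilbert space, with numerical range $\{\langle Af,f\rangle:\|f\|=1\}$. For every polynomial $p$, the norm $\|p(A)\|$ is at most $1+\sqrt2$ times the maximum of $|p|$ on this range.*

**Fact 2** (Dong, Lee and Ye, 2021, Theorem 1.1) *Consider $\min\{c^Tx:Ax=b,\ l\le x\le u\}$ with $N$ variables and $A$ of full row rank. Join two rows of $A$ when they share a variable, and suppose that a tree decomposition of this graph of width $w$ is given. Suppose that some feasible $x$ has $l+\rho\le x\le u-\rho$, and let $R=\|u-l\|_2$. For $0<\delta\le1/2$, a feasible point within $\delta R\|c\|_2$ of the optimal value can be found in expected time $Nw^2\,\mathrm{polylog}(NR/(\delta\rho))$.*

### 6.1 Analysis of the Optimal Values

#### 6.1.1 Preliminary Lemmas

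**Lemma 2** *Let $P$ be a stochastic matrix on at most $n$ states. Let $q\ge2n$ and $k\ge1$ be integers, $\Delta=qk$ and $\beta=1-1/\Delta$. Suppose that a positive probability vector $x$ satisfies $\beta x^TP\le x^T$. Define*
$$p_s(z)=z^\Delta(z^k-1)^2\,\frac1s\sum_{j=0}^{s-1}z^j .$$
*Then $\|p_q(P)\|\le Cn/q$ on $\ell^2(x)$. If $P(i,i)\ge\theta$ for all $i$, then $\|p_1(P)\|\le Cn/(\theta q)$.*

*Proof.* Put weight $\beta x(i)P(i,j)$ on edge $(i,j)$. The inflow and outflow at $i$ are both at most $x(i)$. Add one auxiliary vertex to make both equal to $x(i)$. Decompose the resulting circulation into weighted simple cycles, each of length at most $n+1$.

Extend a function $f$ by zero at the auxiliary vertex. Then $\langle\beta Pf,f\rangle_x$ is the weighted sum of the quadratic forms of the cyclic shifts, and $\|f\|_x^2$ is the corresponding sum of squared norms. Cyclic shifts are unitary. Hence the numerical range of $\beta P$ lies in the convex hull of the roots of unity of order at most $n+1$.

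For such a root $z=e^{\mathrm i\varphi}\ne1$, we have $|1-z|/(1-\operatorname{Re}z)=1/|\sin(\varphi/2)|\le n$. By convexity, every $z$ in the numerical range of $\beta P$ satisfies
$$|z|\le1,\qquad y:=|1-z|\le n(1-\operatorname{Re}z).$$
Since $|z|^2=1-2(1-\operatorname{Re}z)+y^2$, we get $|z|\le e^{-y/(2n)}$ whenever $y\le1/n$.

The corresponding point for $P$ is $w=z/\beta$. Because $\beta^{-\Delta}\le4$, we have $|w|^j\le4$ for $j\le\Delta$, and
$$|w^k-1|\le\min\{5,\ 4k(y+1/\Delta)\}.$$
Thus a bound $|z|\le e^{-cy}$ implies, for $s\le q$,
$$|p_s(w)|\le320\,k(y+1/\Delta)e^{-c\Delta y}\le320(1+1/c)/q. \tag{4}$$
This handles $y\le1/n$. If $y>1/n$, then $|w-1|\ge1/(2n)$. Summing the geometric series gives $|p_q(w)|\le1000n/q$. Fact 1 proves the first claim.

In the lazy case, the loop at each $i$ has weight at least $\theta x(i)/2$. So $z=\theta/2+(1-\theta/2)z'$ with $|z'|\le1$, which gives $|z|^2\le1-\theta y^2/2$. Together with the bound for $y\le1/n$, this yields $|z|\le e^{-\theta y/(4n)}$ for all $y$. Apply (4) and Fact 1. ∎

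**Lemma 3** *Let $0<\eta\le1/4$ and $q=\lceil Cn^3/\eta^2\rceil$ with $C$ sufficiently large. Suppose that $t\ge0$, $t+3L\le T$, $T\ge3$, $k\ge1$ and $8qk\ln T\le L$. Then*
$$\omega_k(t+3L)\le\tfrac14\omega_{2k}(t)+\eta\,\omega_k(t)+B_0+B_1k^2/L,$$
*where $B_0=Cnq/\eta$ and $B_1=Cnq^2/\eta$. For a $\theta$-lazy MDP, this holds with $q=\lceil Cn^3/(\theta\eta^2)\rceil$ and $B_0=0$.*

*Proof.* Put $\Delta=qk$ and $\beta=1-1/\Delta$, and write $W=W^k$. Follow $\pi^*$ from an arbitrary state $i_0$ with $t+3L$ periods remaining. Continue forever with a fixed action once no periods remain. Let $\mu_\tau$ be the resulting distributions. For each $u\in(t+L,t+2L]$, define
$$x^u=\sum_{j\ge0}(1-\beta)\beta^j\mu_{u-j},\qquad G(u)=\sum_{|h|\le3\Delta}\langle x^u,g_{u+h}\rangle.$$
Below, $\operatorname{avg}_u$ is the average over these $L$ values of $u$.

*Step 1: the averaged occupancy is nearly optimal.* Lemma 1 gives, for every integer $h$,
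$$\sum_{\tau=t+1}^{t+3L}\langle\mu_\tau,g_{\tau+h}\rangle\le2|h|.$$
Apply this with shift $h+j$ to the terms $j<L$ of $x^u$. For the remaining terms, use $g_{u+h}\le T$ and $\beta^L\le T^{-8}$. For $|h|\le3\Delta$ we obtain
$$\sum_u\langle x^u,g_{u+h}\rangle\le2\sum_{j\ge0}(1-\beta)\beta^j(3\Delta+j)+1\le8\Delta+1.$$
Therefore
$$\operatorname{avg}_uG(u)\le C\Delta^2/L. \tag{5}$$

*Step 2: the values nearly follow a linear recursion.* Fix $u$, write $x=x^u$, and let $\|f\|_{1,x}=\sum_ix(i)|f(i)|$. On the support of $x$, let $P$, $r$ and $f_\sigma$ be the averages of $P_a$, $r_a$ and $g_\sigma(\cdot,a)$ under the action probabilities $x(i,a)/x(i)$.

The definition of $x$ gives $\beta x^TP\le x^T$. So the support is closed under $P$, and $\|Pf\|_{1,x}\le\beta^{-1}\|f\|_{1,x}$. On the support we have $V_\sigma=r+PV_{\sigma-1}+f_\sigma$. Hence
$$W_\sigma=PW_{\sigma-1}+f_{\sigma+k}+f_{\sigma-k}-2f_\sigma.$$

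Take $\tau\in(u-\Delta,u]$ and set $\sigma_0=\tau-k-\Delta$. Iterate this recursion for $j\le\Delta+2k+q-1\le3\Delta$ steps. All indices of $f$ stay within $3\Delta$ of $u$, and $\beta^{-3\Delta}\le64$. Thus
$$\|W_{\sigma_0+j}-P^jW_{\sigma_0}\|_{1,x}\le256\,G(u). \tag{6}$$

*Step 3: fourth differences are small.* Let $Z_\tau=W_{\tau+k}-2W_\tau+W_{\tau-k}$. Take $s=q$ and $\kappa=Cn/q$ in the general case. Take $s=1$ and $\kappa=Cn/(\theta q)$ in the lazy case.

By (1), $|\nabla Z_\tau|\le8$. So $Z_\tau$ differs from $s^{-1}\sum_{j<s}Z_{\tau+j}$ by at most $4(s-1)$. By (6), this average is within $CG(u)$ of $p_s(P)W_{\sigma_0}$ in $\|\cdot\|_{1,x}$. Lemma 2 now gives
$$\|Z_\tau\|_{1,x}\le4(s-1)+\kappa\|W_{\sigma_0}\|_\infty+CG(u).$$

We have $\sigma_0\ge t$, so $|W_{\sigma_0}|\le W_{\sigma_0}+2\omega_k(t)$. Keep $u-\tau$ fixed and average over $u$. Lemma 1(a) and (5) yield
$$\operatorname{avg}_u\|Z_\tau\|_{1,x^u}\le4(s-1)+\kappa n\big(2\omega_k(t)+k^2/L\big)+Cq^2k^2/L. \tag{7}$$

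*Step 4: return to the optimal trajectory.* Call a state light if $x^u(i)<\eta/(8n)$. At light states, use $-W_\tau\le\omega_k(t)$. At the other states, use the identity $4W_\tau=W^{2k}_\tau-Z_\tau$ and the bound $\mu_\tau(i)\le1\le8nx^u(i)/\eta$. By (2),
$$-W_{t+3L}(i_0)\le-\langle\mu_\tau,W_\tau\rangle\le\mu_\tau(\text{light})\,\omega_k(t)+\tfrac14\omega_{2k}(t)+\frac{2n}\eta\|Z_\tau\|_{1,x^u}.$$

The average of $\mu_\tau$ over $\tau\in(u-\Delta,u]$ is at most $4x^u$. Hence the average of $\mu_\tau(\text{light})$ is at most $\eta/2$. Average over $\tau$ and $u$, and insert (7). Our choice of $q$ makes $4n^2\kappa/\eta\le\eta/2$, which proves the lemma. ∎

#### 6.1.2 Proof of Theorem 1

We bound $\omega_k(T)$ for $T\ge3$. Set $J=\lceil2\log_2T\rceil$, $\eta=1/J$ and $L=\lfloor T/(6J)\rfloor$. If $L=0$, then $T$ is bounded by a constant, and $\omega_k\le k$ suffices. If $k>L\ge1$, then $\omega_k\le k^2/L$ suffices.

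Otherwise let $t_j=T-3L(J-j)\ge0$ and $b_k=B_0+B_1k^2/L$. We claim that, for $0\le j\le J$ and $1\le k\le L$,
$$\omega_k(t_j)\le j(1+\eta)^jb_k+2^{-j}L.$$
This holds for $j=0$ because $\omega_k\le k$. For the inductive step, there are two cases.

- If $8qk\ln T>L$, then $\omega_k\le k\le B_1k^2/L$.
- Otherwise $2k\le L$ and Lemma 3 applies. The claim follows from $b_{2k}\le4b_k$ and $1/4+\eta\le1/2$.

At $j=J$ we obtain $\omega_k(T)\le3Jb_k+1/T$. In general, $B_0\le Cn^4J^3$ and $B_1\le Cn^7J^5$. In the lazy case, $B_0=0$ and $B_1\le C\theta^{-2}n^7J^5$. Since $L\ge T/(12J)$, the theorem follows. ∎

### 6.2 Analysis of Algorithm 1

Under either hypothesis of Theorem 2, Theorem 1 gives
$$\omega_k(\tau)\le\epsilon_0+Kk^2/\tau,\qquad 3\le\tau\le H. \tag{8}$$
Call a quantity *negligible* if it is at most $\zeta$ times a fixed polynomial in $n,m,H,d$. For large $C_1$, each negligible quantity below is at most $\min(1,\epsilon_0)/100$.

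#### 6.2.1 Preliminary Lemmas

Fix a stage with $\ell\ge1$, and let $\mathcal E=\|U-V_t\|_\infty\le H$.

Let $\chi$ be the distribution on the integers with $\chi(k)\propto(1+1/(4\ell))^{-|k|}$. Let $\phi$ be its $d$-fold convolution. Since $|\nabla\chi|\le\chi/(4\ell)$, placing one difference on each of $j$ factors gives
$$|\nabla^j\phi|\le(4\ell)^{-j}\phi,\qquad j\le d. \tag{9}$$
The variance of $\chi$ is at most $40\ell^2$. For $k\sim\phi$, the choice of $\ell$ gives
$$\mathbf Ek^2\le40d\ell^2\le\epsilon_0L/K,\qquad\mathbf P(|k|>L/2)\le2de^{-L/(10d\ell)}\le2^{-d}. \tag{10}$$

For a sequence $y$, write $\bar y_\tau=\mathbf E\,y_{\tau+k}$. Let $\tilde y$ be the spline given on the block beginning at $c$ by $\tilde y_{c+s}=\sum_{j\le d}\binom sj\nabla^j\bar y_c$.

**Lemma 4** *Suppose that $\|\nabla y_\tau\|_\infty\le Y$ for all $\tau$. Then $\|\tilde y_\tau-\bar y_\tau\|_\infty\le\ell Y4^{-d}$ on every block.*

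*Suppose also that $q_\tau=a_1^Ty_{\tau+1}+a_2^Ty_\tau+a_3$ is nonnegative for all integers $\tau$. Let $Q$ be the polynomial obtained by substituting $\tilde y$ on a block beginning at $c$. Then $Q(c)=\bar q_c$, and*
$$(2\ell)^j|\nabla^jQ(c)|\le\tfrac12\bar q_c+\|a_1\|_1Y2^{-d},\qquad1\le j\le d.$$

*Proof.* By (9), $\|\nabla^{d+1}\bar y\|_\infty\le(4\ell)^{-d}Y$. The remainder in Newton's formula is at most $\binom{\ell}{d+1}$ times this bound. This gives the first claim.

We have $\nabla^jQ(c)=\nabla^j\bar q_c$ for $j<d$. For $j=d$, the two differ by $a_1^T\nabla^{d+1}\bar y_c$. Finally, $q\ge0$ and (9) give $|\nabla^j\bar q_c|\le(4\ell)^{-j}\bar q_c$. ∎

By (9), the variables of $\tilde y$ of positive order are at most $2\ell Y$ in absolute value. We will use $Y\le3nH$, so the splines constructed next lie well inside the box of Section 4.

**Lemma 5** *The set $\mathcal V$ contains a point satisfying every inequality with margin $\zeta/2$. The computed $v$ and $U'$ satisfy*
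$$\sum_{\tau,i}(v_\tau-V_\tau)(i)\le2nL(\mathcal E+4\epsilon_0),\qquad\mathbf E\|U'-V_{t'}\|_\infty\le\mathcal E+4n\epsilon_0.$$

*Proof.* By symmetry, $\bar V_\tau-V_\tau=\frac12\mathbf EW_\tau^{|k|}$. Shifts $|k|>L/2$ contribute a negligible amount, by Lemma 1(a), (10) and the Cauchy–Schwarz inequality. So (8) and (10) give
$$b_\tau:=\bar V_\tau-V_\tau+2\epsilon_0\ge0,\qquad\tau\in[t,t+2L].$$
By Lemma 1(a), the average of $b_\tau(i)$ over any interval of at least $L/2$ periods is at most $2\epsilon_0+\mathbf Ek^2/L\le3\epsilon_0$.

Consider the spline
$$v^\circ_\tau=\tilde V_\tau+\mathcal E+2\epsilon_0+\zeta(\tau-t).$$
The last term adds $\zeta$ to each Bellman slack. By (1) and Lemma 4 with $Y=1$, the inequalities (3) and the constraints between blocks hold with margin $\zeta/2$. So does the first constraint, because
$$\bar V_{t+1}\ge r_a+P_a\bar V_t\ge r_a+P_aU-\mathcal E-2\epsilon_0.$$

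Thus $v^\circ\in\mathcal V$, and $v_\tau^\circ-V_\tau\le\mathcal E+b_\tau$ up to a negligible term. Comparing $v$ with $v^\circ$ gives the first bound. Comparing each $w$ with $v^\circ$ gives
$$0\le U'(i)-V_{t'}(i)\le\mathcal E+b_{t'}(i)+\epsilon_0.$$
Since $\mathbf E\max_ib_{t'}(i)\le3n\epsilon_0$, the second bound follows. ∎

**Lemma 6** *The set $\Lambda$ contains a point satisfying every inequality with margin $\zeta/2$. The computed $\lambda$ satisfies*
$$\sum_\tau\langle\lambda_\tau,g_\tau^v\rangle\le CnL(\mathcal E+\epsilon_0).$$

*Proof.* Inject mass $4$ at every state and every period in $[t-L/2,t+3L/2]$. Let this mass follow $\pi^*$, and a fixed action at periods $\tau\le0$. Call the resulting state-action measure $y_\tau$. Its total mass is at most $4n(2L+1)\le3nH$.

The outflow of $y$ minus its inflow is $4$ at injection periods and $0$ elsewhere. After smoothing, it is at least $3$ on $(t,t+L]$. Apply Lemma 4 to this net outflow and to each coordinate of $y$. It shows that $\lambda^\circ=\tilde y+\zeta$ lies in $\Lambda$ with the stated margin. At $\tau=t+L$, omitting the inflow only increases the margin.

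Up to a negligible term, the objective at $\lambda^\circ$ is
$$\mathbf E\Big[\mathbf 1_{|k|\le L/2}\sum_{\tau=t+1}^{t+L}\langle y_{\tau+k},g_\tau^v\rangle\Big].$$
Fix $|k|\le L/2$. The measure $y_{\tau+k}$ consists of trajectories that use $\pi^*_{\tau+k}$ at period $\tau$. Those that contribute start at periods $u$ in a subinterval of $(t,t+2L]$.

Consider one such trajectory, started at state $i$. The differences $g^v_\tau-g_\tau$ telescope along it, and $U\ge V_t$. By (2), its expected sum of $g^v_\tau$ over $(t,u]$ is therefore at most
$$(v_u-V_u)(i)+W^{|k|}_{u+k}(i)+\omega_{|k|}(t+k).$$
Sum over $i$ and $u$, and use Lemma 5, Lemma 1(a) and (8), noting that $t+k\ge L$. The contribution of shift $k$ is at most
$$4\big[2nL(\mathcal E+4\epsilon_0)+nk^2+2nL(\epsilon_0+Kk^2/L)\big].$$
Take the expectation over $k$ and apply (10). ∎

#### 6.2.2 Proof of Theorem 2

*Accuracy.* Let $\mathcal L=\|V_t-V_t^{\hat\pi}\|_\infty$ at the start of a stage. Primes denote quantities at its end. A backward induction stage gives $\mathcal E'\le\mathcal E$ and $\mathcal L'\le\mathcal L+\mathcal E$.

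In a spline stage, $\lambda$ defines a policy $\pi$ on all of $(t,t+L]$. Let $D_\tau$ be $v_\tau$ minus the value of following $\pi$ down to period $t$ and then receiving $U$. Then $D_t=0$, and
$$D_\tau(i)=\sum_a\pi_\tau(a\mid i)\big[g^v_\tau(i,a)+(P_aD_{\tau-1})(i)\big]\ge0.$$
Multiply by $\sum_a\lambda_\tau(i,a)$ and sum over $\tau$ and $i$. Since the net outflow of $\lambda$ is at least $1$,
$$\sum_{\tau,i}D_\tau(i)\le\sum_\tau\langle\lambda_\tau,g^v_\tau\rangle.$$

Because $v\ge V$, we have $\mathcal L'\le\mathcal L+\mathcal E+\|D_{t'}\|_\infty$. The period $t'$ is independent of $v$ and $\lambda$, and is uniform on at least $L/2$ values. Conditionally on the earlier stages, Lemmas 5 and 6 give
$$\mathbf E\mathcal E'\le\mathcal E+4n\epsilon_0,\qquad\mathbf E\mathcal L'\le\mathcal L+Cn(\mathcal E+\epsilon_0).$$

Each stage advances by at least $\max\{1,\min(t,H-t)/4\}$. So there are at most $J=\mathcal O(\ln H)$ stages. Hence $\mathbf E\mathcal E\le4nJ\epsilon_0$ throughout, and at termination
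$$\mathbf E(\mathcal E+\mathcal L)\le Cn^2J^2\epsilon_0\le\epsilon.$$

*Running time.* Put $B=d^2+\sqrt{dKH/\epsilon_0}$. If $\ell=0$, then $L<10d^2$ or $L<40dK/\epsilon_0$. Since $L\le H$, backward induction takes $\mathcal O(B)$ steps.

If $\ell\ge1$, there are $\mathcal O(B)$ blocks, each with $\mathcal O(nmd)$ variables and constraints. The objective coefficients are sums of polynomials over blocks and are computed in closed form. Add a slack variable, with a sufficiently large polynomial upper bound, to each inequality. This gives the form required by Fact 2, with full row rank.

Assign each row to the first block it involves. The unions of two consecutive groups of rows form a path decomposition of width $\mathcal O(nmd)$. Lemmas 5 and 6 supply the interior points. Each program therefore takes time $\tilde{\mathcal O}(Bn^3m^3)$.

There are $\mathcal O(n\ln H)$ programs. Finally, $B=\tilde{\mathcal O}(n^{4.5}\sqrt{H/\epsilon})$, with an extra factor $\theta^{-1}$ in case (II). ∎

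### 6.3 Proofs of the Lower Bounds

We allow rewards in $[-1,1]$, so that $|V_{t+1}-V_t|\le1$. Replacing $r$ by $(1+r)/2$ changes $V_H$ to $(H+V_H)/2$, which only halves the gaps below. Fix $k$, and consider a $k$-CNF formula with $N$ variables and $\nu=\mathcal O(N^k)$ clauses.

#### 6.3.1 Preliminary Lemma

A *circuit* is a directed acyclic graph whose gates take maxima or fixed convex combinations. As a function of its inputs, it is monotone, positively homogeneous and $1$-Lipschitz in $\|\cdot\|_\infty$.

**Lemma 7** *In polynomial time one can construct an integer $M=\mathcal O(N)$, a number $\gamma=2^{-2N-o(N)}$, and a circuit with inputs $-y^2,-(1-y)^2,1,0$ and output $F(y)$, with the following properties.*

- *If the formula is unsatisfiable, then $F\le0$ on $[0,1]$.*
- *If it is satisfiable, then $F(y^*)=\gamma$ for some $y^*\in[1/M,1-1/M]$.*

*Proof.* Split the variables into $b=\lceil N/\lceil\log_2N\rceil\rceil$ groups, indexed by $0,\dots,b-1$. Encode an assignment to a group by a digit in $\{0,\dots,R-1\}$, where $R=2^{\lceil\log_2N\rceil}$. Put $M=4R$ and $a_i=(2M^2)^{-i}$. Define
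$$z_0=y,\quad z_{i+1}=\operatorname{dist}(Mz_i,2\mathbb Z),\quad E_i=-a_iz_i^2,\quad O_i=-a_i(1-z_i)^2.$$

The values $E_0$ and $O_0$ are inputs. For $j\in\{0,\dots,M\}$ and $p=j/M$,
$$\tfrac12\big[(1-p)E_i+pO_i+a_ip(1-p)\big]=-a_{i+1}(Mz_i-j)^2. \tag{11}$$
The left side is a convex combination of $E_i,O_i,1,0$. Its maximum over even $j$ is $E_{i+1}$, and its maximum over odd $j$ is $O_{i+1}$. This gives a circuit for $E_b$.

Now take a literal in group $i$. Let $S$ be the set of digits that make it true. Copy the circuit, and in the step from $i$ to $i+1$ restrict the two maxima to $j\in4S+2$ and $j\in4S+3$. The output of this copy is always at most $E_b\le0$. It equals $E_b$ if $Mz_i\in[4s+2,4s+3]$ for some $s\in S$.

Decode any $y$ by choosing, for each $i$, a digit $s_i$ that minimizes $|Mz_i-4s_i-5/2|$. Suppose that $s_i\notin S$. Then every permitted $j$ is at distance at least $3/2$ from $Mz_i$. Both restricted maxima therefore fall short of their unrestricted versions by at least $a_{i+1}$. Each later step retains at least half of this shortfall. So a literal that is false under the decoded assignment has output at most $-a_b$.

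Take the maximum of the literal outputs within each clause, and average over clauses to obtain $\Phi$. Set $F=(\Phi+a_b/\nu)/2$ and $\gamma=a_b/(2\nu)$.

If the formula is unsatisfiable, every decoded assignment violates a clause, so $F\le0$. If digits $s_i$ satisfy it, put $z_b=0$ and $z_i=(4s_i+2+z_{i+1})/M$. At $y^*=z_0$, every true literal has output $0$, so $F(y^*)=\gamma$. Finally, $1/a_b=(32R^2)^b=2^{2N+o(N)}$. ∎

#### 6.3.2 Proofs of Theorems 3 and 4

**Proof of Theorem 3** Let $T\ge6$ be an integer, $\rho=1-1/T$ and $H=TM$. Write $y=\rho^t$ and $u_j=1-y^j$.

Create an absorbing state with reward zero. For $j=1,2,3$ and each sign, create a source state with reward $\pm T(1-\rho^j)/3$. It stays in place with probability $\rho^j\ge1/2$ and is otherwise absorbed. Its value is exactly $\pm Tu_j/3$. We have
$$1-y=u_1,\qquad-(1-y)y^2=u_2-u_3,\qquad-(1-y)^3=-3u_1+3u_2-u_3.$$
So one layer of convex combinations produces the four inputs of Lemma 7, each multiplied by $T(1-y)/21$. Attach the circuit of that lemma, and let $D=\mathcal O(N)$ be the total depth.

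Represent each gate by a state with reward zero that stays in place with probability $1/2$. Otherwise it moves to a child. The action selects the child at a maximum gate, and the given weights select it at a convex combination gate.

The Bellman equation and $|V_{t+1}-V_t|\le1$ show that the value of a gate state differs by at most $2$ from the gate applied to its children's values at the same period. By induction on depth,
$$\big|V_t(\mathrm{out})-T(1-y)F(y)/21\big|\le2D. \tag{12}$$

Add a starting state with reward zero. One action stays in place. The other moves to $\mathrm{out}$ with probability $1/2$ and otherwise stays. Duplicate actions where needed to give all states the same action set. The MDP is $\frac12$-lazy and has $\mathrm{poly}(N)$ states and actions.

If the formula is unsatisfiable, (12) gives $V_H(\mathrm{start})\le2D$.

Suppose that it is satisfiable. Round the solution of $\rho^t=y^*$ to the nearest integer $t^*$, which is at most $H$. Rounding changes each source value by at most $1$. The value of the starting state is nondecreasing in $t$ and is at least $V_t(\mathrm{out})-2$. Hence
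$$V_H(\mathrm{start})\ge\frac{T\gamma}{21M}-2D-3.$$

Choose $T$ to be the least power of two with $T^{1-\alpha}\ge21M^2(4D+8)/\gamma$. The two cases then differ by at least $5H^\alpha$. An estimate within $H^\alpha$ distinguishes them even after the rewards are rescaled. The reduction takes polynomial time, which proves NP-hardness.

Moreover, $H/\epsilon=H^{1-\alpha}=2^{2N+o(N)}$. The excluded running time would solve $k$-SAT in time $2^{(1-2\delta)N+o(N)}$ for every $k$, contradicting SETH. ∎

**Proof of Theorem 4** Split the variables into a constant number $b$ of groups, and put $R=2^{\lceil N/b\rceil}$. By Bertrand's postulate, choose primes $p_i\in(2^{i-1}R,2^iR]$ for $1\le i\le b$. An integer $s$ encodes the assignment whose $i$-th group is $(s\bmod p_i)\bmod R$. By the Chinese remainder theorem, every assignment is encoded by some $s<\prod_ip_i$.

Let $f_c(s)\in\{0,1\}$ indicate that this assignment satisfies clause $c$, and let $f$ be the average of the $f_c$. Each $f_c$ has a period $q_c\le q:=(2^bR)^k$.

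Set $Q=\lceil(10\nu^2q)^{1/(1-\alpha)}\rceil$ and $H=1+Q\prod_ip_i$. For each clause, create a deterministic cycle of length $Qq_c$. Its reward at position $j$ is
$$f_c(\lfloor j/Q\rfloor+1)-f_c(\lfloor j/Q\rfloor).$$
Starting from position $0$, the total reward over $t$ periods is $Q[f_c(t/Q)-f_c(0)]$, where $f_c$ is interpolated linearly.

Add a starting state with reward zero. It can wait, or it can enter position $0$ of a uniformly random cycle. Optimizing the time of entry gives
$$V_H(\mathrm{start})=Q\big[\max_sf(s)-f(0)\big].$$
The number $f(0)$ is known, and the satisfiable and unsatisfiable cases differ by at least $Q/\nu$. There are $n\le2\nu Qq$ states, so $Q/\nu>4n^\alpha$. An estimate within $n^\alpha$ therefore decides the formula, even after the rewards are rescaled.

Finally, $n=2^{\mathcal O_\alpha(kN/b)}$ and $H=2^{N+\mathcal O_\alpha(kN/b)}$. For each $k$, a sufficiently large constant $b$ makes the excluded running time at most $2^{(1-\delta/2)N}$. This contradicts SETH. ∎
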